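# Spurious Personalization: Sharp Asymptotic Batch-Size Thresholds for Pólya-Gamma Inference in Linear Latent Similarity Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent Similarity Gaussian Processes (LSGPs) are fit with a structured Pólya-Gamma scheme that is meant to keep inference from distorting patient similarity. We determine the limits of this scheme for a linear feature kernel and an exactly solved E-step. Two numbers govern the answer: the ratio $\lambda$ of dataset size to batch size, and $\kappa=\sinh(b_0)/b_0$, where $b_0$ is the logit of the base rate. For long, standardized records with effects on the scale of sampling error, our contributions are: (1) the exact limiting bias of the training objective, which remains a lower bound on the evidence if and only if $\lambda\le1+\log\kappa$; (2) with many features, a closed form for the similarity learned from hierarchical data, showing that the scheme can both erase and invent heterogeneity where mean-field inference recovers the truth; and (3) proof that, with unrestricted code posteriors, $1+\log\kappa$ is also the threshold above which personalizing a pure-noise cohort earns a reward linear in its size. A finite-sample sufficient condition extends the last phenomenon to short records and arbitrary bounded features.

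## 1 Introduction

Yacoby et al. (2026) forecast rare clinical events with LSGPs, which learn how similar patients are while learning to predict their outcomes. Because this similarity is meant for clinicians, it matters whether it comes from the data or from the fitting procedure. They prove that mean-field variational inference (MFVI) carries a penalty that vanishes only at a *nomothetic* (pooled) model. They replace MFVI with a structured Pólya-Gamma (PG) scheme, intended to be scalable and to favor neither pooled nor *idiographic* (per-patient) models. The replacement has two biases of its own.

**The PG bound overcharges for uncertainty when events are rare.** It prices posterior variance at $\kappa$ times the curvature of the log-likelihood. Every direction of patient heterogeneity adds posterior variance, so the bound favors pooling.

**Re-solving on each batch rewards fitting that batch's noise.** The structured posterior depends on the sampled patient codes. It is therefore recomputed on each rescaled mini-batch, and then scored on the same batch. Yacoby et al. note an $O(1/|\mathcal B|)$ bias and regard it as small. In the objective, it amounts to $(\lambda-1)/2$ nats per effective degree of freedom, enough to overturn the complexity penalty.

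**Contributions.** We take the feature kernel to be linear, as in their personalized models, and the E-step to be solved exactly. All results except Thm. 4 concern the long-record regime of Def. 1.

**(A) An Exact Bias Formula and a Sharp Threshold.** We compute the limiting objective uniformly over Similarity Kernels and inducing sets. It stays below the evidence exactly when each batch holds at least a fraction $1/(1+\log\kappa)$ of the data (Thm. 1).

**(B) The Similarity That Is Learned.** With many features, the scheme passes the eigenvalues of the true patient covariance through an explicit thresholding map, provided the kernel class can represent the result. Unless the base rate is $1/2$, no batch size makes this map the identity. MFVI with the exact likelihood is consistent in the same limit (Thm. 2).

**(C) Spurious Personalization.** On a large pure-noise cohort with unrestricted code posteriors, personalization gains a constant per patient exactly when $\lambda>1+\log\kappa$ (Thm. 3). Above a second explicit threshold, we bound the gain from below at finite sample sizes, for any nomothetic logistic truth (Thm. 4).

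**Impact Relative to Related Work.** The looseness of the PG bound and the optimism of in-sample optimization are both known (Apx. A). We determine their joint effect on the global optimum of kernel learning. In particular, removing the mean-field penalty does not ensure that either collapse or personalization is driven by the likelihood.

## 2 MODEL CLASS

**Notation.** There are $N$ patients and $I$ surveys. Survey $i$ belongs to patient $n_i$ and has features $x_i\in\mathbb R^D$ and label $y_i\in\{0,1\}$. We write $\ell_y(f)=yf-\log(1+e^f)$, and $\mathbb I$ for an identity matrix. Scalar functions act on symmetric matrices through their eigenvalues.

**Model.** The codes $Z=(z_1,\dots,z_N)$ are independent standard Gaussian vectors. The logits are $f_i=b+x_i^\top\beta(z_{n_i})$. The coordinates of $\beta$ are independent centered Gaussian processes whose covariance is a *Similarity Kernel*,
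$$K^z(z,z')=\sigma(z)\sigma(z')\,\rho\big(S(\varphi(z)-\varphi(z'))\big).$$
Here $\sigma>0$ is continuous, and $S$ is diagonal and non-negative. The warp $\varphi$ is continuous, injective and order-preserving. The function $\rho$ is continuous, positive definite, $[0,1]$-valued, and equal to $1$ exactly at the origin.

The hyperparameter $\theta$ comprises $b$ and the kernel. The *trend similarity* of two patients is their correlation under $K^z$. A model is nomothetic if $K^z$ is constant.

**The Long-Record Regime.** Pooling matters most when differences between patients are comparable to the error of a per-patient fit, so we work at that scale.

**Definition 1.** Fix $N$, $D$, a base rate $p\in(0,1)$, and an $N\times N$ matrix $C_0\succeq0$. Put $b_0=\operatorname{logit}p$ and $\nu=p(1-p)$. In the *long-record regime*:

- **(i)** Every patient has $k$ surveys, and $k\to\infty$.
- **(ii)** Features are bounded uniformly in $k$. Within each patient they have empirical mean $0$ and covariance $\mathbb I$.
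- **(iii)** Labels follow a logistic model with intercept $b_0$ and patient slopes $u_n^*/\sqrt{k\nu}$. The $N\times D$ matrix with rows $u_n^*$ has independent $\mathcal N(0,C_0)$ columns.

The model's counterpart of the true covariance $C_0$ is $C(Z):=k\nu K^z(Z,Z)$.

**Local Coordinates.** Let $a_i=\nu^{-1/2}(I^{-1/2},\,k^{-1/2}e_{n_i}\otimes x_i)$, so that $\nu\sum_ia_ia_i^\top=\mathbb I$. Then $f_i=b_0+a_i^\top u$, where $u\in\mathbb R^{1+ND}$ stacks the rescaled intercept and slopes.

Let $U$ be the values of $f-b$ on a finite inducing set $W$ with nonsingular Gram matrix. Given $Z$,
$$u\sim\mathcal N(m,K+R),\qquad m=\big(\sqrt{\nu I}(b-b_0),0\big),\qquad K+R=0\oplus\big(C(Z)\otimes\mathbb I_D\big).$$
Here $K=\operatorname{Cov}(\mathbb E[u\mid U])$ is the part that the inducing points explain.

Define $\ell_0=\sum_i\ell_{y_i}(b_0)$ and the score $s=\sum_i(y_i-p)a_i=(s_0,s_1,\dots,s_N)$. Given $u^*$, the score has mean $(0,u^*)+o(1)$ and covariance $\mathbb I+o(1)$. By Lindeberg's theorem, $s_0$ is asymptotically $\mathcal N(0,1)$, and the matrix with rows $s_n$ has asymptotically independent $\mathcal N(0,\mathbb I+C_0)$ columns. By Chebyshev's inequality, $V:=\sum_i(y_i-p)^2a_ia_i^\top\to\mathbb I$ in probability.

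## 3 APPROXIMATE INFERENCE

**The Training Objective.** Once its PG factor is optimized, a row whose logit has mean $f$ and variance $v$ contributes the Jaakkola–Jordan term
$$j_y(f,v)=(y-\tfrac12)f-\log\Big(2\cosh\tfrac12\sqrt{f^2+v}\Big).$$
Let $\omega(f)=\tanh(f/2)/(2f)\le1/4$. Since $\log\cosh(\sqrt{\cdot}/2)$ is increasing and concave,
$$j_y(f,v)\le\ell_y(f)\le0,\qquad j_y(f+\delta,v)\ge\ell_y(f)+(y-\operatorname{sigmoid}f)\delta-\tfrac12\omega(f)(\delta^2+v).\tag{1}$$

Let $\mathcal B$ be a uniformly random set of $I/\lambda$ rows. We hold $\lambda\ge1$ fixed and ignore rounding. Algorithm 1 of Yacoby et al., run with their mini-batch rescaling and an exact E-step, is stochastic gradient ascent on
$$\mathcal J(\theta,W,q)=\mathbb E_{q(Z)}J(Z)-D_{\rm KL}[q(Z)\|p(Z)],$$
$$J(Z)=\mathbb E_{\mathcal B}\sup_{q(U)\text{ Gaussian}}\Big\{\lambda\sum_{i\in\mathcal B}j_{y_i}(\mathbb Ef_i,\operatorname{Var}f_i)-D_{\rm KL}[q(U)\|p(U)]\Big\}.$$

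**Two Thresholds.** Define
$$\kappa=\frac{\omega(b_0)}{\nu}=\frac{\sinh b_0}{b_0},\qquad\lambda_0=1+\log\kappa,\qquad\lambda_1=\inf_{t>0}\frac{1+t}{t}\log(1+\kappa t),$$
with $\kappa=1$ at $p=1/2$. Then $1\le\lambda_0\le\lambda_1\le\kappa$, and both thresholds are $(1+o(1))\log(1/p)$ as $p\to0$ (Apx. D).

**Characterizing the Bias.** For $\eta\in[0,1]$, let
$$\psi(\eta)=(\lambda-1)\eta-\log\big(1+(\kappa-1)\eta\big),\qquad\mathrm{BIAS}(K)=\tfrac12\operatorname{tr}\psi\big(K(\mathbb I+K)^{-1}\big).$$
The first term of $\psi$ comes from batching and the second from the PG bound. The log evidence ratio in the limiting Gaussian model is
$$\mathcal E(m,K)=\tfrac12\|s\|^2-\tfrac12(s-m)^\top(\mathbb I+K)^{-1}(s-m)-\tfrac12\log\det(\mathbb I+K).$$
Finally, put $J_\infty=\mathcal E(m,K)+\mathrm{BIAS}(K)-\frac\kappa2\operatorname{tr}R$.

**Theorem 1** (Proof in Apx. C). **Suppose** the long-record regime holds. **Then:**

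- **(a)** Uniformly over all $\theta$, $W$ and $Z$,
$$e^{J(Z)-\ell_0}=e^{J_\infty}+o_P(1),\qquad e^{-\ell_0}p_\theta(Y\mid Z)=e^{\mathcal E(m,K+R)}+o_P(1).$$
On bounded sets of $(m,K,R)$, the logarithms also agree up to a uniform $o_P(1)$.
- **(b)** If $\lambda\le\lambda_0$, then $e^{\mathcal J-\ell_0}\le e^{-\ell_0}p_\theta(Y)+o_P(1)$, uniformly over $\theta$, $W$ and all $q(Z)$.
- **(c)** If $\lambda>\lambda_0$ and $\varepsilon>0$, some sequence of nomothetic models has $\mathcal J\ge\log p_\theta(Y)+\frac D2(\lambda-\lambda_0)-\varepsilon$ with probability tending to one.

**The Two Biases Cannot Cancel.** For $\kappa>1$, the function $\psi$ is strictly convex, so no batch size makes it vanish identically.

## 4 THE LEARNED SIMILARITY

Each feature supplies one draw from $\mathcal N(0,C_0)$, so recovering $C_0$ requires many features. In this section $N$ is fixed, and we let first $k\to\infty$ and then $D\to\infty$.

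**Definition 2.** A matrix is *attainable* if it is a limit of nonsingular Gram matrices of Similarity Kernels. A *fit* is any $(\theta,W,q)$ within one nat of the supremum of an objective, where $q(Z)$ ranges over any family containing the diagonal Gaussians. The objective *learns* $C_*$ if, for every $\delta>0$ and every sequence of fits, $q(\|C(Z)-C_*\|>\delta)\to0$ in probability.

For $c\ge0$, write $\alpha=c+\lambda$ and define
$$h(c)=\begin{cases}0,&\alpha<\lambda_1,\\[2pt]\tfrac12\Big(\alpha+\sqrt{\alpha^2-4\alpha(1-1/\kappa)}\Big)-1,&\alpha>\lambda_1.\end{cases}$$

**Theorem 2** (Proof in Apx. D). **Suppose** the long-record regime holds, followed by $D\to\infty$. **Then:**

- **(a)** If $\lambda_1-\lambda$ is not an eigenvalue of $C_0$ and $h(C_0)$ is attainable, $\mathcal J$ learns $h(C_0)$. Unless $\lambda=\kappa=1$, at most one $c>0$ satisfies $h(c)=c$.
- **(b)** If $C_0$ is attainable, it is learned by each of three objectives: the exact objective $\mathbb E_q\log p_\theta(Y\mid Z)-D_{\rm KL}[q(Z)\|p(Z)]$; the MFVI bound with $q(U)q(Z)$ and the exact logistic likelihood; and the corrected objective $\mathcal J-\mathbb E_q\mathrm{BIAS}(K)$.
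- **(c)** Replace $j_y$ by any continuous row term that equals $\ell_y$ at zero variance and is a supremum of expectations of quadratic minorants of $\ell_y$. If $\|C_0\|_{\rm op}+\lambda<\lambda_1$, the resulting objective learns the zero matrix.

MFVI stores $q(U)$ between batches, so its expected objective does not depend on $\lambda$. Part (b) is compatible with the mean-field penalty of Yacoby et al., which becomes negligible here because the codes can concentrate. Part (c) shows that changing the quadratic bound cannot prevent weak signals from being erased.

**Corollary 1** (Proof in Apx. D). **Suppose** the truth in Thm. 2 is hierarchical: $C_0=c\,\mathbb I+\gamma\mathbf 1\mathbf 1^\top$, with $N\ge2$, $c\ge0$, $\gamma>0$, $c+\lambda\ne\lambda_1$ and $c+N\gamma+\lambda>\lambda_1$. **Then** MFVI learns the true trend similarity $\gamma/(\gamma+c)$, whereas $\mathcal J$ learns
$$\frac{h(c+N\gamma)-h(c)}{h(c+N\gamma)+(N-1)h(c)}.$$

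**Full Batches Can Erase Heterogeneity.** Take $\lambda=1$ and $0<c<\lambda_1-1$. The learned similarity is $1$. The true similarity can be arbitrarily close to $0$, by taking $\gamma$ small and $N$ large.

**Small Batches Can Invent It.** Take $c=0$, so that all patients share one risk function. The learned similarity is below $1$ whenever $\lambda>\lambda_1$, and it tends to $0$ as $\lambda\to\infty$.

## 5 SPURIOUS PERSONALIZATION

We next fix $D$ and let the cohort grow. The amplitude $\sigma$ can now single out a small group of patients, which lowers the threshold from $\lambda_1$ to $\lambda_0$.

**Theorem 3** (Proof in Apx. E.1). **Suppose** the long-record regime holds with $C_0=0$, followed by $N\to\infty$. **Then** $\sup_\theta\log p_\theta(Y)=\ell_0+o_P(N)$, and nomothetic models uniformly satisfy $\mathcal J\le\ell_0+O_P(1)$. Moreover:

- **(a)** If $\lambda\le\lambda_0$, the supremum of $\mathcal J$ over $\theta$, $W$ and all $q(Z)$ is $\ell_0+o_P(N)$.
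- **(b)** If $\lambda>\lambda_0$, there is $\delta>0$ such that the supremum over $\theta$, $W$ and product laws $q(Z)$ exceeds $\ell_0+\delta N$ with probability tending to one. If $\lambda>\lambda_1$, the choice $q(Z)=p(Z)$ suffices.

**Short Records Do Not Remove the Effect.** The next result needs neither asymptotics nor standardized features.

**Theorem 4** (Proof in Apx. E.2). **Suppose:**

- **(i)** $\|x_i\|\le1$, and each patient has at most $k$ surveys.
- **(ii)** The labels are independent, with logits $f_i^*=b^*+x_i^\top\beta^*$ and probabilities $p_i$.
- **(iii)** $P:=\sum_ip_i(1-p_i)\|x_i\|^2>0$ and $\lambda>\bar\kappa:=P^{-1}\sum_i\omega(f_i^*)\|x_i\|^2$.

Let $\ell^*=\sum_i\ell_{y_i}(f_i^*)$. For an integer $G\ge2$, let $n_*=(1/|\mathcal B|+k/I+1/G)^{-1}$. **Then:**

- **(a)** There is a model with one-dimensional codes and $GD$ inducing points, chosen without seeing the labels, for which $q(Z)=p(Z)$ gives
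$$\mathcal J\ge\ell^*+\frac PI\,\frac{(\lambda-\bar\kappa)^2}{2\lambda}\,n_*-\frac D2\log I-\frac{\|\beta^*\|^2}2-1+\Xi.$$
Here $\mathbb E\Xi=0$ and $\operatorname{Var}\Xi\le L_\lambda n_*$, with $L_\lambda$ depending only on $\lambda$.
- **(b)** All nomothetic models satisfy $\mathcal J\le\ell^*+\Xi'$, where $\Xi'\ge0$ and $\mathbb E\Xi'\le\lambda(D+1)\log(I+1)$.

Hold $\lambda$, $D$ and $\beta^*$ fixed, and keep $P/I$ and $\lambda-\bar\kappa$ bounded away from zero. If $n_*/\log I\to\infty$, then with probability tending to one the model in (a) beats every nomothetic model by order $n_*$. That model groups patients at random. Its log evidence is at most $\ell^*+O_P(1)$, by Markov's inequality.

**The Published Settings Exceed These Thresholds at the Base Rate.** Yacoby et al. train on 30%, 50% and 80% of 76,798 surveys with batches of 4,096, so $\lambda\approx5.6$, $9.4$ and $15$. Their base rate of about 3.7% gives $\lambda_0\approx2.4$, $\lambda_1\approx3.2$ and $\kappa\approx4.0$.

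In the Gaussian limit, a posterior mean under prior variance $t$ retains a fraction $t/(1+t)$ of the sampling noise. At $t=h(0)$ these fractions are $0.79$, $0.88$ and $0.93$. In a direction with no heterogeneity, the correct fraction is $0$.

## 6 LIMITATIONS & FUTURE WORK

**Real Data.** The clinical records are short and have non-constant risk, so the comparison above is only a plug-in calculation. It does not show that the published similarities are spurious, and it does not affect the reported held-out scores. It does motivate refitting at several batch sizes and on labels simulated from a pooled model.

**Optimization.** We study global optima of the objective. Finite E-steps, amortized encoders and validation-based selection may behave differently.

**Sharpness Outside the Limits.** Thms. 2 and 3 use iterated limits and unrestricted inducing sets, and Thm. 4 gives only a sufficient condition. For Gaussian code posteriors, Thm. 3 leaves the range $\lambda_0<\lambda\le\lambda_1$ undecided. The correction in Thm. 2(b) is justified only in the long-record regime.

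# APPENDIX

## A RELATED WORK

**Quadratic Logistic Bounds.** The PG bound is that of Jaakkola and Jordan (2000), as shown by Durante and Rigon (2019). Komodromos et al. (2024) document its looseness. Its optimality among quadratic minorants, which underlies Thm. 2(c), is known (de Leeuw and Lange, 2009; Anceschi et al., 2024). Wenzel et al. (2019) apply it to sparse Gaussian processes. They carry $q(U)$ across batches with an adaptive step size, a setting that our batching results do not cover.

**Subsampling.** Sampled optimization problems have optimistically biased values (Mak et al., 1999), and our trace term has the form familiar from Takeuchi's information criterion. Chen et al. (2022) obtain recovery guarantees from mini-batch marginal likelihoods in regression. Their objective does not rescale the likelihood against the prior, which is the source of the optimism here.

**Variational Hyperparameter Bias.** The residual trace penalty is due to Titsias (2009). Nakajima et al. (2013) derive spectral thresholding for variational matrix factorization. Harvey et al. (2026) show that covariance restrictions can bias the signal-to-noise ratio in either direction in linear regression. The biases in Thm. 2 persist with full covariances and arbitrary code posteriors.

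## B THEORY FOR THE MODEL

Similarity Kernels can approximate a partition of the patients into groups.

**Lemma 1.** Partition $\mathbb R$ into finitely many intervals (*cells*), numbered from left to right, with interior points $w_g$. Fix $\sigma_g>0$ and $r\in[0,1)$, and let
$$Q_{gg'}=\sigma_g\sigma_{g'}\big(r+(1-r)\mathbf 1\{g=g'\}\big).$$
There is a uniformly bounded sequence of Similarity Kernels with Gram matrix $Q$ on $(w_g)$ and the following property. Take $W=\{(e_l,w_g)\}_{l\le D,\,g}$ and any $z$ interior to cell $g$. The coefficients of $\mathbb E[\beta(z)\mid U]$ converge boundedly to those of $\beta(w_g)$, and $\operatorname{Cov}(\beta(z)\mid U)\to0$ boundedly.

*Proof.* Take $S=1$ and $\rho(v)=r+(1-r)(1-|v|)_+$. Choose continuous, strictly increasing warps with $\varphi(w_g)=g$ that converge to $g$ inside cell $g$. Choose continuous, positive, uniformly bounded amplitudes with $\sigma(w_g)=\sigma_g$ that converge to $\sigma_g$ inside cell $g$. Then $K^z(z,w_{g'})\to Q_{gg'}$ and $K^z(z,z)\to Q_{gg}$. Since $Q$ is fixed and nonsingular, Gaussian conditioning gives the claim. ∎

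## C THEORY FOR APPROXIMATE INFERENCE

*Proof of Thm. 1.* Since $s=O_P(1)$ and $V\to\mathbb I$ in probability, it suffices to treat deterministic label sequences with $s$ bounded and $V\to\mathbb I$. The constants $L,c_0>0$ do not depend on $k$ and may change between lines.

**Part 1: One row.** The function $e(\delta,v)=\ell_y(b_0)+(y-p)\delta-j_y(b_0+\delta,v)$ does not depend on $y$. In the variables $(\delta,w)$ with $v=w^2$, it is $\log\cosh(\|(b_0+\delta,w)\|/2)$ minus its tangent plane at the origin. It is therefore smooth and convex, and its Hessian at the origin is $\nu\operatorname{diag}(1,\kappa)$. With $t^2=\delta^2+v$, convexity, Eq. 1 and Taylor's theorem give, for all $t$,
$$\frac{c_0t^2}{1+t}\le e\le\frac{t^2}8,\qquad\Big|e-\frac\nu2(\delta^2+\kappa v)\Big|\le Lt^3.\tag{2}$$

**Part 2: One batch.** The rows depend on $q(U)$ only through the law $\mathcal N(\mu,\Sigma)$ that it induces on $\mathbb E[u\mid U]$. By the chain rule, the least cost of inducing this law is $\mathcal K=D_{\rm KL}[\mathcal N(\mu,\Sigma)\|\mathcal N(m,K)]$. Hence $J-\ell_0=\mathbb E_{\mathcal B}\sup_{\mu,\Sigma}(\Lambda-\mathcal K)$, where
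$$\Lambda=s_{\mathcal B}^\top\mu-\lambda\sum_{i\in\mathcal B}e\big(a_i^\top\mu,\;a_i^\top(\Sigma+R)a_i\big),\qquad s_{\mathcal B}=\lambda\sum_{i\in\mathcal B}(y_i-p)a_i.$$
Define
$$\bar\Lambda=s_{\mathcal B}^\top\mu-\tfrac12\|\mu\|^2-\tfrac\kappa2\operatorname{tr}(\Sigma+R),\qquad F=\lambda\nu\sum_{i\in\mathcal B}a_ia_i^\top,\qquad T^2=\|\mu\|^2+\operatorname{tr}(\Sigma+R).$$
We have $F\preceq\lambda\mathbb I$. The value of $t$ in row $i$ satisfies $t_i\le LT/\sqrt I$, and $\lambda\nu\sum_{\mathcal B}t_i^2=\operatorname{tr}[F(\mu\mu^\top+\Sigma+R)]$. So Eq. 2 gives
$$|\Lambda-\bar\Lambda|\le L\big(\|F-\mathbb I\|T^2+T^3/\sqrt I\big).\tag{3}$$

Hoeffding's inequality for bounded summands also holds for sampling without replacement (Hoeffding, 1963, Sec. 6). The summands of $s_{\mathcal B}$ are $O(I^{-1/2})$, and those of $F$ are $O(1/I)$. Thus every moment of $s_{\mathcal B}$ is bounded, and $\mathbb E\|F-\mathbb I\|^2\to0$. For any fixed $c_1>0$, the event
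$$\mathcal G=\{F\succeq\mathbb I/2,\ \|s_{\mathcal B}\|\le c_1\sqrt I\}$$
fails with probability exponentially small in $I$.

On $\mathcal G$, Eq. 2 gives $\Lambda\le\|s_{\mathcal B}\|T-c_0T^2/(1+T/\sqrt I)$. Take $c_1=c_0/4$, and consider $T\le\sqrt I$ and $T>\sqrt I$ separately. For large $I$ this gives
$$\max(\Lambda,\bar\Lambda)\le L(1+\|s_{\mathcal B}\|^2)-T\quad\text{on }\mathcal G,\tag{4}$$
where the bound for $\bar\Lambda$ follows by completing the square. Off $\mathcal G$, both functions are at most $LI$, because $j_y\le0$ and $\|s_{\mathcal B}\|^2\le LI$.

**Part 3: Bounded priors.** Let $(m,K,R)$ range over a bounded set. The choice $(\mu,\Sigma)=(m,K)$ shows that $\sup(\Lambda-\mathcal K)$ and $\sup(\bar\Lambda-\mathcal K)$ are at least $-L(1+\|s_{\mathcal B}\|)$. The complement of $\mathcal G$ therefore contributes $o(1)$ to their expectations.

On $\mathcal G$, Eq. 4 restricts both suprema to $T\le L(1+\|s_{\mathcal B}\|^2)$. By Eq. 3 and Cauchy–Schwarz, their expectations differ by a uniform $o(1)$.

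The quadratic problem separates in $\mu$ and $\Sigma$, with value
$$\tfrac12\|s_{\mathcal B}\|^2-\tfrac12(s_{\mathcal B}-m)^\top(\mathbb I+K)^{-1}(s_{\mathcal B}-m)-\tfrac12\log\det(\mathbb I+\kappa K)-\tfrac\kappa2\operatorname{tr}R.$$
Sampling without replacement gives $\mathbb Es_{\mathcal B}=s$ and
$$\operatorname{Cov}s_{\mathcal B}=(\lambda-1)\frac{IV-ss^\top}{I-1}\to(\lambda-1)\mathbb I.$$
Put $H=K(\mathbb I+K)^{-1}$. Averaging replaces $s_{\mathcal B}$ by $s$ and adds $\frac{\lambda-1}2\operatorname{tr}H+o(1)$. Since $\mathbb I+\kappa K=(\mathbb I+K)(\mathbb I+(\kappa-1)H)$, we obtain $J-\ell_0=J_\infty+o(1)$.

**Part 4: Unbounded priors.** Let $\chi=\inf_{\mu,\Sigma}(T+\mathcal K)$, a function of $(m,K,R)$ alone. We claim that $\chi\to\infty$ as $\|m\|+\operatorname{tr}K+\operatorname{tr}R\to\infty$.

If $T\le A$, then $\operatorname{tr}R\le A^2$, and $\mathcal N(\mu,\Sigma)$ gives mass at least $3/4$ to the ball of radius $2A$. The mass $\pi$ of that ball under $\mathcal N(m,K)$ tends to zero as $\|m\|+\operatorname{tr}K\to\infty$. Data processing gives $\mathcal K\ge\frac34\log(1/\pi)-\log2$, which proves the claim.

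By Eq. 4, $J-\ell_0\le L-\chi/2$ for large $I$. Its explicit formula shows that $J_\infty\to-\infty$ as well. Both exponentials are thus uniformly small outside a large bounded set. With Part 3, this proves the first statement of (a).

**Part 5: The evidence.** The log-likelihood ratio at $u$ is $\Lambda$ for the full batch, with $\mu=u$ and $\Sigma=R=0$. By Eqs. 3 and 4, $e^\Lambda-e^{s^\top u-\|u\|^2/2}\to0$ uniformly in $u$. Integrating against $\mathcal N(m,K+R)$ completes (a).

**Part 6: The threshold.** Matrix inversion reverses the positive semidefinite order, and $\log\det(\mathbb I+\kappa(K+R))\le\log\det(\mathbb I+\kappa K)+\kappa\operatorname{tr}R$. Using this also with $\kappa=1$,
$$J_\infty\le\mathcal E(m,K+R)+\mathrm{BIAS}(K+R),\qquad\mathcal E(m,K)-\tfrac12\operatorname{tr}R\le\mathcal E(m,K+R).\tag{5}$$
The function $\psi$ is convex, with $\psi(0)=0$ and $\psi(1)=\lambda-\lambda_0$. If $\lambda\le\lambda_0$, then $\mathrm{BIAS}\le0$, so $J_\infty\le\mathcal E(m,K+R)$. Jensen's inequality gives $e^{\mathcal J}\le\mathbb E_{p(Z)}e^{J(Z)}$, and (b) follows from (a).

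For (c), take $b=b_0$, $C(Z)=t\mathbf 1\mathbf 1^\top$, $q(Z)=p(Z)$ and $W=\{(e_l,0)\}_{l\le D}$. Then $R=0$, and
$$\mathcal J-\log p_\theta(Y)\to\tfrac D2\,\psi\big(Nt/(1+Nt)\big).$$
Choose $t$ large. ∎

## D THEORY FOR THE LEARNED SIMILARITY

**Comparing the Thresholds.** With $\eta=t/(1+t)$,
$$\log(1+\kappa t)=\log(1+(\kappa-1)\eta)+\log(1+t)\ge\eta\log\kappa+\eta.$$
Hence $\lambda_1\ge\lambda_0$. Letting $t\to0$ gives $\lambda_1\le\kappa$. As $p\to0$, the choice $t=\log\kappa$ gives $\lambda_1\le(1+o(1))\log\kappa$, and $\log\kappa\sim\log(1/p)$.

*Proof of Thm. 2.* For $C\succeq0$, define
$$\Phi(C)=\operatorname{tr}\big[(C_0+\lambda\mathbb I)\,C(\mathbb I+C)^{-1}\big]-\log\det(\mathbb I+\kappa C).$$

**Part 1: The unique maximizer of $\Phi$ is $h(C_0)$.** Let $g_\alpha(t)=\alpha t/(1+t)-\log(1+\kappa t)$. If $\alpha<\lambda_1$, it is negative for all $t>0$. If $\alpha>\lambda_1$, its maximum is positive and interior.

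The derivative of $g_\alpha$ has the sign of $-\xi^2+\alpha\xi-\alpha(1-1/\kappa)$, where $\xi=1+t$. An interior maximum must therefore lie at the larger root. So $h(c)$ is the unique maximizer of $g_{c+\lambda}$.

For symmetric matrices, $\operatorname{tr}(AB)$ is at most the inner product of their decreasingly ordered eigenvalues. Equality holds exactly when one orthogonal matrix diagonalizes both in that order (Theobald, 1975). Hence $\Phi(C)\le\sum_ng_{c_n+\lambda}(t_n)$, where $c_n$ and $t_n$ are the ordered eigenvalues of $C_0$ and $C$. The value $\Phi^*=\sum_n\max g_{c_n+\lambda}\ge0$ is thus attained only at $h(C_0)$.

Since $\Phi$ is continuous and tends to $-\infty$ at infinity, it is bounded away from $\Phi^*$ outside any neighborhood of $h(C_0)$.

If $h(c)=c>0$, substituting $\xi=1+c$ gives $c(2-\lambda-1/\kappa)+1-\lambda/\kappa=0$. Both coefficients vanish only when $\lambda=\kappa=1$.

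**Part 2: Upper bound.** The $N\times N$ matrix $\widehat V=(s_n^\top s_{n'}/D)$ tends to $\mathbb I+C_0$ in the iterated limit. Since $\|C(\mathbb I+C)^{-1}\|\le1$, Eq. 5 gives, uniformly,
$$\tfrac2DJ_\infty\le\Phi(C(Z))+o_P(1).$$
For fixed $D$, the error in Thm. 1(a) is below $e^{-D}$ with probability tending to one. Dropping the non-negative KL term, we get, uniformly in $(\theta,W,q)$,
$$\tfrac2D(\mathcal J-\ell_0)\le\mathbb E_q\max\{\Phi(C(Z)),-2\}+o_P(1).\tag{6}$$

**Part 3: Lower bound.** Choose a Similarity Kernel $\bar K$ and codes $Z^*$ such that $C^*=\bar K(Z^*,Z^*)$ is nonsingular and close to $h(C_0)$. Truncating its amplitude, we may assume that $\bar K$ is bounded. Set
$$K^z=\bar K/(k\nu),\qquad b=b_0,\qquad W=\{(e_l,z_n^*)\}_{l,n},\qquad q(Z)=\mathcal N(Z^*,\varepsilon^2\mathbb I).$$
Then $K=0\oplus(\widetilde C\otimes\mathbb I)$, where $\widetilde C=\Psi C^*\Psi^\top$ and $\Psi=\bar K(Z,Z^*)(C^*)^{-1}$. The matrices $\Psi$, $\widetilde C$ and $C$ are bounded and continuous in $Z$, and $\widetilde C=C=C^*$ at $Z^*$. The KL cost of $q(Z)$ does not depend on $k$ or $D$. By Thm. 1(a),
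$$\tfrac2D(\mathcal J-\ell_0)=\mathbb E_q\big[\Phi(\widetilde C)-\kappa\operatorname{tr}(C-\widetilde C)\big]+o_P(1).$$
Letting $\varepsilon\to0$ and $C^*\to h(C_0)$ shows that $\frac2D(\sup\mathcal J-\ell_0)\ge\Phi^*-o_P(1)$. By Eq. 6 and Part 1, every fit must put vanishing mass outside each neighborhood of $h(C_0)$. This proves (a).

**Part 4: The consistent objectives.** Now define $\Phi$ with $\lambda=\kappa=1$. Its unique maximizer is $C_0$, because $g_{1+c}'(t)=(c-t)/(1+t)^2$.

For the exact objective, Parts 2 and 3 apply with the second statement of Thm. 1(a). For the corrected objective, $\mathrm{BIAS}$ is bounded at fixed $N$ and $D$. So Thm. 1(a) holds with limit $\mathcal E(m,K)-\frac\kappa2\operatorname{tr}R$, and Parts 2 and 3 apply using the second inequality of Eq. 5.

The MFVI bound is at most the exact objective, so it satisfies Eq. 6. For its lower bound, use the construction of Part 3. Let $H^*=C^*(\mathbb I+C^*)^{-1}$, and let $s^{(l)}\in\mathbb R^N$ be the $l$-th column of patient scores. Give $\sqrt{k\nu}\,U$ independent columns $\mathcal N(H^*s^{(l)},H^*)$. Given $Z$, the slope columns of $u$ are then
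$$\mathcal N\big(\Psi H^*s^{(l)},\ \Psi H^*\Psi^\top+C-\widetilde C\big).$$
Their third moments are $O_P(1)$ uniformly in $Z$. By Eq. 3, we may replace the log-likelihood ratio by $s^\top u-\|u\|^2/2$ at a cost $o_P(1)$.

After subtracting the KL cost of $q(U)$ and multiplying by $2/D$, the conditional objective is affine in $\widehat V$, with coefficients bounded and continuous in $Z$. At $Z^*$, our $q(U)$ is the exact Gaussian posterior, so the value there is $\Phi(C^*)+o_P(1)$. Letting $\varepsilon\to0$ and $C^*\to C_0$ proves (b).

**Part 5: Other quadratic bounds.** There is a law on the two points $\pm\sqrt{f^2+v}$ with mean $f$ and variance $v$. Under it, $\ell_y$ has expectation exactly $j_y(f,v)$. The expectation of a quadratic depends only on these two moments, so every row term in (c) is at most $j_y$. Hence Eq. 6 still holds.

Here $\Phi$ is maximized only at $0$, with $\Phi^*=0$. Sending a constant amplitude to zero at $b=b_0$ shows that the supremum of the objective is at least $\ell_0$. This proves (c). ∎

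*Proof of Cor. 1.* The eigenvalues of $C_0$ are $c+N\gamma$ on $\mathbf 1$ and $c$ on its orthogonal complement. Thus
$$h(C_0)=h(c)\,\mathbb I+\tfrac1N\big(h(c+N\gamma)-h(c)\big)\mathbf 1\mathbf 1^\top.$$
The map $h$ is non-decreasing and $h(c+N\gamma)>0$. So $C_0$ and $h(C_0)$ both have a constant positive diagonal and a constant correlation in $[0,1]$. They are attainable by Lemma 1, and Thm. 2 applies. ∎

## E THEORY FOR SPURIOUS PERSONALIZATION

### E.1 Proof of the Large-Cohort Threshold

*Proof of Thm. 3.* As $k\to\infty$, the patient scores converge in law to independent $\mathcal N(0,\mathbb I_D)$ vectors. The bounds below are continuous functions of the scores, so we may evaluate them under this law.

**Part 1: The evidence is $\ell_0+o_P(N)$.** This is a mixture-likelihood argument in the style of Kiefer and Wolfowitz (1956). Under any $\theta$, the rescaled patient slopes extend to an infinite exchangeable sequence. By de Finetti's theorem and Thm. 1(a),
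$$\sup_\theta e^{-\ell_0}p_\theta(Y)\le e^{s_0^2/2}\sup_\Pi\prod_{n=1}^NM_\Pi(s_n)+o_P(1),\qquad M_\Pi(w)=\int e^{w^\top u-\|u\|^2/2}\,d\Pi(u),$$
where $\Pi$ ranges over laws on $\mathbb R^D$. For every $A>0$,
$$\log M_\Pi(w)\le(M_\Pi(w)-1)\mathbf 1\{\|w\|\le A\}+\tfrac12\|w\|^2\mathbf 1\{\|w\|>A\}.$$
The functions $w\mapsto e^{w^\top u-\|u\|^2/2}\mathbf 1\{\|w\|\le A\}$ are uniformly bounded and have means at most $1$. They are continuous in $u$ on the one-point compactification of $\mathbb R^D$. They therefore obey a uniform law of large numbers, as do their mixtures. Hence
$$\limsup_N\frac1N\sup_\Pi\sum_n\log M_\Pi(s_n)\le\mathbb E\big[(1+\tfrac12\|s_1\|^2)\mathbf 1\{\|s_1\|>A\}\big].$$
Letting $A\to\infty$ bounds the evidence, and Thm. 1(b) gives the upper bound in (a). Both suprema are at least $\ell_0$, by sending the amplitude to zero.

**Part 2: Nomothetic models.** For $C(Z)=t\mathbf 1\mathbf 1^\top$, Eq. 5 gives
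$$2J_\infty\le s_0^2+\frac1N\Big\|\sum_{n=1}^Ns_n\Big\|^2+(\lambda-1)D=O_P(1).$$

**Part 3: A linear gain.** Suppose $\lambda>\lambda_0$. Choose $t>0$ with $\psi(\eta)>0$, where $\eta=t/(1+t)$. An isolated patient with prior variance $t$ contributes
$$\Gamma(s_n)=\tfrac\eta2\|s_n\|^2+\tfrac D2\big[(\lambda-1)\eta-\log(1+\kappa t)\big]$$
to $J_\infty$. A Gaussian integral gives $\mathbb Ee^{\Gamma(s_1)}=e^{D\psi(\eta)/2}>1$. By concavity and monotone convergence,
$$\varepsilon^{-1}\,\mathbb E\log(1-\varepsilon+\varepsilon e^\Gamma)\uparrow\mathbb Ee^\Gamma-1\qquad(\varepsilon\downarrow0).$$
Fix $\varepsilon\in(0,1)$ for which the expectation on the left is positive.

Apply Lemma 1 to $k\nu K^z$ with $r=0$, and take $b=b_0$. Use $G$ *active* cells, each with prior mass $\varepsilon/G$ and variance $t$, and one further cell with small variance $t_0$. Set
$$q(z_n)\propto p(z_n)\exp\big(\Gamma(s_n)\mathbf 1\{z_n\text{ is active}\}\big).$$
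Two patients share an active cell with probability at most $N^2/G$. When none do, $J_\infty$ tends to $\sum_n\Gamma(s_n)\mathbf 1\{z_n\text{ is active}\}$ along the sequence of Lemma 1 followed by $t_0\to0$.

For fixed $N$ and bounded scores, $J_\infty$ and the density of $q$ relative to $p$ are uniformly bounded. We can therefore choose $G$, $t_0$ and the kernel to make the expected error arbitrarily small, uniformly over bounded scores. Subtracting the KL cost leaves the log normalizers of the $q(z_n)$. By Thm. 1(a), with probability tending to one as $k\to\infty$,
$$\sup\mathcal J-\ell_0\ge\sum_{n=1}^N\log\big(1-\varepsilon+\varepsilon e^{\Gamma(s_n)}\big)-1.$$
The law of large numbers gives a linear gain.

If $\lambda>\lambda_1$, choose $t$ so that $\mathbb E\Gamma=\frac D2g_\lambda(t)>0$, and make every cell active. The same argument applies with $\varepsilon=1$ and $q(Z)=p(Z)$. ∎

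### E.2 Proof of the Finite-Sample Bound

*Proof of Thm. 4.* Put $r_i=y_i-p_i$ and $\Delta=\lambda+k+I/G=I/n_*$. Let
$$\tau^2=\frac{2(\lambda-\bar\kappa)}{\lambda\Delta}\le\frac2\Delta.$$

**Part 1: A randomly grouped model.** Take $b=b^*$. Apply Lemma 1 with $G$ cells of equal prior mass and $Q=\mathbf 1\mathbf 1^\top+\tau^2\mathbb I$. The inducing slopes can be written as $\beta(w_g)=\bar\beta+\tau\xi_g$, with $\bar\beta$ and the $\xi_g$ independent standard Gaussian vectors.

Given $Z$ and $\mathcal B$, let $\mathcal B_g$ be the batch rows whose patients lie in cell $g$. Define $q(U)$ by taking, independently,
$$\bar\beta\sim\mathcal N(\beta^*,\mathbb I/I),\qquad\xi_g\sim\mathcal N(\mu_g,\mathbb I),\qquad\mu_g=\lambda\tau\sum_{i\in\mathcal B_g}r_ix_i.$$
By data processing, its KL cost is at most $\frac12\|\beta^*\|^2+\frac D2\log I+\frac12\sum_g\|\mu_g\|^2$.

Bound each row by Eq. 1 at $f_i^*$. This bound is polynomial in the regression coefficients and residual variances of Lemma 1, and there are finitely many label vectors and batches. By bounded convergence, one kernel in the sequence makes its average over $(Z,\mathcal B)$ lie within $1/2$ of the limiting value for every label vector.

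In the limit, row $i\in\mathcal B_g$ has $\delta_i=\tau x_i^\top\mu_g$ and $v_i=(\tau^2+1/I)\|x_i\|^2$. The terms of Eq. 1 contribute as follows:

- The linear terms sum to $\sum_g\|\mu_g\|^2$.
- The terms in $\delta_i^2$ cost at most $\frac{\lambda\tau^2}8\sum_g|\mathcal B_g|\,\|\mu_g\|^2$.
- The variance terms cost at most $\frac12\tau^2\bar\kappa P+\frac18$, on average over $\mathcal B$.

Therefore
$$\mathcal J\ge\ell^*+X-\tfrac12\tau^2\bar\kappa P-\tfrac D2\log I-\tfrac12\|\beta^*\|^2-1,\qquad X=\mathbb E_{Z,\mathcal B}\sum_g\|\mu_g\|^2\Big(\frac12-\frac{\lambda\tau^2}8|\mathcal B_g|\Big).$$

**Part 2: The mean of $X$.** The $r_i$ are centered, mutually independent, and independent of $(Z,\mathcal B)$. Given $i\in\mathcal B$, the expected number of batch rows in its cell is at most $1+(k+I/G)/\lambda=\Delta/\lambda$. Hence
$$\mathbb EX-\tfrac12\tau^2\bar\kappa P\ge\tfrac12\tau^2P(\lambda-\bar\kappa)-\tfrac18\lambda\tau^4P\Delta=\frac{P(\lambda-\bar\kappa)^2}{2\lambda\Delta}.$$

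**Part 3: The variance of $X$.** Write $X=\sum_{i,j}A_{ij}r_ir_j$ with $A$ symmetric and deterministic. Let $N_i$ count all surveys in the cell of row $i$. Patients are assigned independently, so $\mathbb EN_i\le\Delta$ and $\operatorname{Var}N_i\le kI/G\le\Delta^2$. Moreover,
$$|A_{ij}|\le\lambda^2\tau^2\,\mathbb E\big[\mathbf 1\{i,j\text{ share a cell}\}(1+\lambda\tau^2N_i)\big].$$
Thus $|A_{ij}|=O_\lambda(1/\Delta)$ and $\sum_j|A_{ij}|=O_\lambda(1)$. Since $|r_i|\le1$,
$$\operatorname{Var}X\le2\sum_{i,j}A_{ij}^2=O_\lambda(n_*).$$
Taking $\Xi=X-\mathbb EX$ proves (a).

**Part 4: Nomothetic models.** In a nomothetic model, the variational mean of the logit is a single affine function of $x$. By Eq. 1, $\mathcal J\le\ell^*+\Xi'$, where
$$\Xi'=\lambda\,\mathbb E_{\mathcal B}\sup_{b,\beta}\sum_{i\in\mathcal B}\big[\ell_{y_i}(b+x_i^\top\beta)-\ell_{y_i}(f_i^*)\big]\ge0.$$
For a fixed batch, Jensen's inequality bounds the expected supremum by $\log\sum_y\sup_{b,\beta}p_{b,\beta}(y)$, where $y$ ranges over the batch's label vectors. This quantity is known to be $O(D\log I)$ (e.g., Drmota et al., 2024). We include a short proof of the bound we need.

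Generate labels as $\mathbf 1\{b+x_i^\top\beta+\epsilon_i>0\}$, with independent logistic noise $\epsilon_i$. For fixed noise, varying $(b,\beta)$ gives a class of VC dimension at most $D+1$. By Sauer's lemma, it reaches at most $(I+1)^{D+1}$ label vectors. Consequently,
$$\sum_y\sup_{b,\beta}p_{b,\beta}(y)\le\sum_y\Pr_\epsilon\big(y\text{ is reached by some }(b,\beta)\big)\le(I+1)^{D+1}.$$
This proves (b). ∎
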